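# PROPER BAYES MINIMAX ESTIMATION OF A NORMAL MEAN VECTOR WITH UNKNOWN VARIANCE REQUIRES THREE RESIDUAL DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

The mean of a $p$ variate normal distribution, $p\ge3$, with covariance matrix $\sigma^2I_p$ is to be estimated under loss $|\delta-\theta|^2/\sigma^2$, given an independent estimate of $\sigma^2$ on $m$ degrees of freedom. We show that if the Bayes estimator of a proper prior is minimax, then $m\ge3$ and the prior moment of $1/\sigma$ of order $(m-2)/2$ is infinite. No symmetry or smoothness of the prior is assumed, and no smaller order is valid for all $p$. Consequently, for $p\ge13$ proper Bayes minimax estimators exist if and only if $m\ge3$. We also show that for $p=3$ they exist for no $m$.

## 1. Introduction

Let $X\sim N(\theta,\sigma^2I_p)$ and $s\sim\sigma^2\chi^2_m$ be independent, where $p\ge3$, $m\ge1$, and both parameters are unknown. Under the loss

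$$|\delta-\theta|^2/\sigma^2 \tag{1.1}$$

an estimator is minimax when its risk never exceeds $p$. A sample of size $n$ reduces to this form with $m=p(n-1)$.

For known variance, Strawderman [9] found proper Bayes minimax estimators when $p\ge5$, and in [10] ruled out spherically symmetric ones when $p=3,4$; see also Brown [2]. For unknown variance he constructed them in [11] whenever $m(p-4)>2p$, using a prior under which $1/\sigma$ has a polynomial tail. Wells and Zhou [12] and Zinodiny, Strawderman and Parsian [13] enlarged the class of Bayes minimax estimators. Maruyama and Strawderman [7] obtained admissible minimax estimators from improper priors.

Two features of the construction in [11] persist however large $p$ may be: it needs $m\ge3$, and its prior has $E\sigma^{-(m-2)/2}=\infty$. We ask whether some other proper prior can avoid either feature, and show that none can. This settles the existence question for $p\ge13$. The same method shows that for $p=3$ no sample size suffices.

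The priors are arbitrary. They may be discrete, or have several centers, like those for which Bhagwat, Strawderman and George [1] recently proved minimaxity with known variance.

Our final contradiction is the one used by Fourdrinier, Strawderman and Wells [5]: a positive superharmonic function cannot decay fast enough to be integrable. Since minimaxity gives no pointwise inequality for the marginal density, we reach a superharmonic function only in a limit. For this we borrow two devices from elliptic regularity theory, an inequality of Caccioppoli type and rescaling with compactness. The facts used about Sobolev spaces and completely monotone (c.m.) functions are in [3] and [4].

The limit is constructed in Section 2 and applied in Section 3. Section 4 treats $p=3$, and Section 5 contains remarks.

## 2. A limiting problem

Let $\pi$ be a proper prior whose Bayes estimator $X+g(X,s)$ is minimax. Put $\tau=\sigma^2$, $\ell=p+m$ and

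$$q(x,s)=\int\tau^{-\ell/2}e^{-(|x-\theta|^2+s)/2\tau}\,d\pi,\qquad Q=-2q_s,\qquad q^*(x,s)=q(x,s/4),\qquad \gamma=g/s.$$

A subscript $s$ denotes a derivative, and $\nabla$ is the gradient in $x$. Minimizing the posterior loss gives the known formula $\nabla q=gQ$ (see, e.g., [6]).

Clearly $q\le Cs^{-\ell/2}$ and $|\nabla q|\le Cs^{-(\ell+1)/2}$. As a function of $s$, $q$ is c.m. It is therefore log-convex, and $|\partial_s^iq(s)|\le C_is^{-i}q(s/2)$. Jensen's inequality for the posterior gives

$$\log\frac{q(y,s')}{q(x,s)}\ge\frac{Q(x,s)}{q(x,s)}\Big\{(y-x)\cdot g(x,s)+\tfrac12\big(s-s'-|y-x|^2\big)\Big\}. \tag{2.1}$$

In particular $s^2Q^2/q\le Cq^*$.

Minimaxity implies $E|g|^2\le4p\tau$. Written in terms of the bias, as in Stein [8], it says that

$$\tau^{-1}E|g|^2+2\operatorname{div}_\theta Eg\le0. \tag{2.2}$$

Multiply by $\psi^2$, where $\psi\in C_c^1$, integrate by parts and use the Schwarz inequality. For each $\tau$ we obtain

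$$\int\psi^2\tau^{-2}E|g|^2\,d\theta\le16\int|\nabla\psi|^2\,d\theta. \tag{2.3}$$

Let $B$ be a ball of radius $r$, let $3B$ be the concentric ball of radius $3r$, and let $0<T\le r^2$. Taking $\tau=T$ and $\psi=1$ on $2B$ gives

$$\int_B\int_{T/2}^T|\gamma|^2\,\frac{ds}s\,dx\le Cr^{p-2}. \tag{2.4}$$

**Lemma 1.** *For each sufficiently small $\varepsilon>0$ there is a constant $C$ such that, for all such $B$ and $T$,*

$$\int_B\int_0^T(s^\ell q^*)^\varepsilon|\gamma|^2\,\frac{ds}s\,dx\le \frac C{r^2}\int_{3B}\int_0^T(s^\ell q)^\varepsilon\,\frac{ds}s\,dx .$$

*Proof.* Call the inner integral on the left $e(x)$, and put

$$F(x,\tau)=\int_0^\tau q(x,s)(s/\tau)^{2\ell}\,\frac{ds}s,\qquad V=(\tau^\ell F)^\varepsilon .$$

Until the last step, constants do not depend on $\varepsilon<1/2$. The function $F$ is $C^1$ in $x$, and $F\ge cq^*(x,s)(s/\tau)^{2\ell}$ for $s\le\tau$. By the Schwarz inequality,

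$$|\nabla F|^2\le CF\int_0^\tau q^*|\gamma|^2(s/\tau)^{2\ell}\,\frac{ds}s.$$

Hence

$$\int_0^TV\frac{|\nabla F|^2}{F^2}\frac{d\tau}\tau\le C\int_0^T\tau^{\ell\varepsilon}\int_0^\tau\{q^*(s/\tau)^{2\ell}\}^\varepsilon|\gamma|^2\,\frac{ds}s\frac{d\tau}\tau\le\frac C\varepsilon\,e(x). \tag{2.5}$$

Given $(x,s)$, consider those $(\theta,\tau)$ for which

$$s/16\le\tau\le s/8,\qquad|\theta-x|^2\le s/8,\qquad(\theta-x)\cdot g(x,s/4)\ge0 .$$

This set has $d\theta\,d\tau/\tau$ measure at least $cs^{p/2}$. On it the sampling density at $(x,s)$ is at least $cs^{-p/2-1}$, and (2.1) gives $V(\theta,\tau)\ge c\{s^\ell q^*(x,s)\}^\varepsilon$.

Take a smooth $\phi$ equal to 1 on $B$ and supported in $2B$, with $|\nabla\phi|\le C/r$. On the same set, $\phi(x)^2\le2\phi(\theta)^2+C\tau r^{-2}1_{3B}(\theta)$. Fubini's theorem therefore gives

$$\int\phi^2e\le C\int\!\!\int_0^T(\phi^2+\tau r^{-2}1_{3B})\,V\tau^{-2}E|g|^2\,\frac{d\tau}\tau\,d\theta .$$

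The right side is finite, by (2.3), $E|g|^2\le4p\tau$ and $V\le C\tau^{\ell\varepsilon/2}$. Now use (2.3) with $\psi=\phi V^{1/2}$, followed by (2.5):

$$\int\phi^2e\le\frac C{r^2}\int_{3B}\int_0^TV\,\frac{d\tau}\tau\,d\theta+C\varepsilon\int\phi^2e .$$

For small $\varepsilon$ the last term is absorbed. Finally $F^\varepsilon\le C\sum_{i\ge1}\{2^{-2\ell i}q(x,2^{-i}\tau)\}^\varepsilon$, and termwise integration finishes the proof. ∎

Fix such an $\varepsilon<1/(2m)$. Suppose that for some $0<\beta\le m/2$,

$$\int q(x,s)\,dx\le Cs^{-\beta},\qquad s\le1. \tag{2.6}$$

Since $\int q\,dx=(2\pi)^{p/2}\int\tau^{-m/2}e^{-s/2\tau}d\pi$, this holds whenever $\int\sigma^{2\beta-m}d\pi<\infty$.

Let $t=2^{-W}$ for an integer $W\ge2$. Put $\chi(s)=(1+s)^{-\ell}$ and $\Lambda(s)=\log(1+s/t)$. For $k\ge0$ define

$$f_k(x)=2^{-k\beta}q(x,2^{-k}),\qquad H_k(x)=\int_0^\infty(2^{-k}s)^\beta q(x,2^{-k}s)\chi(s)\Lambda(s)\,\frac{ds}s .$$

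Thus $f_k\le CH_k$. For $k<0$ put $f_k=f_0$. We write

$$I_k=(2^{-k-1},2^{-k}],\qquad A_i=\{2^i\le|x|<2^{i+1}\},\qquad \Omega=\{|x|>1/2\}.$$

From now on $B$ is any ball such that the closure of $3B$ lies in $\Omega$. Constants depend on $t$ only when written $C_t$.

**Lemma 2.** *Assume (2.6) and let $0<\rho<p$. For each $t$, a sequence of rescalings of $(q,g)$ has a limit on $\Omega\times(0,\infty)$, again denoted $(q,g)$, for which $q(x,\cdot)$ is c.m. (possibly zero) for almost every $x$ and the following hold.*

(i) *The mean of $H_0^\varepsilon$ over $A_0$ is 1. For $i\ge-1$ and $k\ge0$, the mean of $H_k^\varepsilon$ over $A_i$ is at most $C2^{-i\rho\varepsilon}$.*

(ii) *For every integer $k$, $\int_B\int_{I_k}|\gamma|^2s^{-1}ds\,dx\le C_B$, and*

$$\int_B\int_{I_k}\{\min(s,1)^\beta q^*\}^\varepsilon|\gamma|^2\,\frac{ds}s\,dx\le C_B\sum_{i\ge1}2^{-i\varepsilon}\int_{3B}f_{k+i}^\varepsilon .$$

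(iii) *The function $u=q^{\varepsilon/2}$ lies in $W^{1,2}_{\rm loc}$, and $\nabla u=-2gu_s$.*

*Proof.* For the original $q$, let

$$M_j=2^{j\rho\varepsilon}\sup_{k\ge0}|A_j|^{-1}\int_{A_j}H_k^\varepsilon .$$

By (2.6) and Jensen's inequality, $M_j\to0$.

On the other hand, $M_j=O(2^{-(p+1)j})$ is impossible. It would make $(s^\ell q)^\varepsilon/s$ integrable over $\mathbb R^p\times(0,1)$. Lemma 1 with $r\to\infty$ would then give $g=0$ for $s\le1$, so that $q(\cdot,1)$ would be a positive constant, contrary to (2.6).

It follows that infinitely many $j$ satisfy

$$M_i\le2^{p+1}M_j\quad\text{for all }i\ge j-1. \tag{2.7}$$

Indeed, infinitely many $j$ are records, in the sense that $M_j=\max_{i\ge j}M_i$. If a record $j$ violates (2.7), then $M_{j-1}>2^{p+1}M_j$ and $j-1$ is also a record. If all large records did so, we would have the decay just excluded.

For $j$ as in (2.7), choose $k=k(j)$ attaining at least half the supremum in $M_j$, and put

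$$q_j(x,s)=c_j\,q(2^jx,2^{-k}s),\qquad g_j(x,s)=2^{j+k}g(2^jx,2^{-k}s).$$

Choose $c_j$ to give the normalization in (i). Then $(q_j,g_j)$ satisfies (i) and (iii). By (2.4) and Lemma 1, it satisfies any given instance of (ii) once $j$ is large.

The function $u_j=q_j^{\varepsilon/2}$ is convex and decreasing in $s$, so $|\partial_su_j|\le2u_j(x,s/2)/s$. Hence $u_j$ is bounded in $W^{1,2}_{\rm loc}$. By Rellich's theorem, along a subsequence $u_j\to u$ in $L^2_{\rm loc}$ and almost everywhere, while $g_j\to g$ weakly in $L^2_{\rm loc}$.

By convexity, for almost every $x$ the convergence holds at every $s$, the limit $q(x,\cdot)$ is c.m., and $\partial_su_j\to u_s$. The bound on $\partial_su_j$ makes this last convergence hold in $L^2_{\rm loc}$, which proves (iii).

Since $u_j(x,s)$ is at most its mean over $(s/2,s)$, each $f_k^\varepsilon$ converges in $L^1_{\rm loc}$. So does $H_0^\varepsilon$, because $I_k$ contributes at most $C_t2^{-|k|}f_{k+1}$ to $H_0$. The inequalities in (i) and (ii) now pass to the limit by lower semicontinuity. ∎

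We shall differentiate integrals of the limit $q$ under the integral sign. To justify this, note that the functions $2^{-k\beta\varepsilon/2}\int_{I_k}u\,ds/s$, $k\ge0$, are bounded in $W^{1,2}(B)$ and dominate $cf_k^{\varepsilon/2}$. Sum these bounds, and the first bound in (ii), with geometric weights. By Fubini's theorem, on almost every chord of $B$ parallel to an axis, and for every $\kappa>0$,

$$q\le C\max(1,s^{-\beta-\kappa})\quad\text{and}\quad \min(s,1/s)^\kappa|\gamma|/s\ \text{ is integrable}.$$

Here $C$ may depend on the chord, $\kappa$ and $t$. The integrals of $q^\alpha$ used below, where $\varepsilon\le\alpha\le1$, are therefore absolutely continuous on these chords, and their gradients are found from $\nabla q^\alpha=-2g(q^\alpha)_s$.

Write $N^\circ=-2N_s$ and $d\mu=s^{m/2-1}ds\,dx$.

**Lemma 3.** *Let $N(x,s)$ be c.m. in $s$, weakly differentiable in $x$, and zero for $x$ outside a compact subset of $\Omega$. Suppose that $\int sN\,d\mu$ and $I(N)=\int|\nabla N|^2/N^\circ\,d\mu$ are finite. Then the limit $g$ of Lemma 2 satisfies*

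$$\int(N^\circ|g|^2-2g\cdot\nabla N)\,d\mu\le0, \tag{2.8}$$

*and both terms are integrable.*

*Proof.* The conclusion is equivalent to

$$\int N^\circ\,|g-\nabla N/N^\circ|^2\,d\mu\le I(N). \tag{2.9}$$

By convexity, convolution in $x$ with a probability density does not increase $I$.

First let $N=\phi(x)e^{-\lambda s/2}$, with $\lambda>0$ and $0\le\phi\in C_c^\infty(\Omega)$. Integrate (2.2), at $\tau=2^{-k(j)}/\lambda$, against $\phi(2^{-j}\theta)$. This gives (2.9) for $g_j$, with $\phi$ convolved with a normal density whose variance $4^{-j}\tau$ tends to zero. Weak lower semicontinuity on compact subsets of $\{N>0\}$ gives (2.9) for $g$.

For such $N$, both terms of (2.8) have absolute integral at most $4I(N)=C_\phi\int sN\,d\mu$. We may therefore integrate (2.8) over $\lambda$ and over translates of $\phi$. By Bernstein's theorem, this proves the lemma for every fine mollification in $x$ of a general $N$. Fatou's lemma in (2.9) removes the mollification. ∎

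## 3. The main result

We show that (2.6) is impossible when

$$\beta=\min\{m/2,\ (m+2)/4\}. \tag{3.1}$$

Suppose that it holds, and let $(q,g)$ be the limit of Lemma 2 with $\rho=p-1$. Put

$$\xi=s^{\beta-m/2}\chi,\qquad \omega=s^{m/2-1}\xi,\qquad \varpi=-s^{m/2-1}\xi_s,\qquad H=H_0=\int\omega\Lambda q\,ds .$$

The two bounds in (3.1) ensure, respectively, that $\xi$ is c.m. and that

$$\varpi-\omega_s=\omega\Big\{\frac{m/2+1-2\beta}s+\frac{2\ell}{1+s}\Big\}\ge0. \tag{3.2}$$

If $N=\phi\xi Q$ could be used in (2.8), integration by parts and (3.2) would suggest that $\int\omega q\,ds$ is superharmonic. The integrals involved need not converge, however, so we replace $Q$ by

$$\tilde Q(x,s)=\int_0^{1/2}Q\big(x,(1-w)s+t/w\big)(1-w)\zeta(w)\,\frac{dw}w .$$

Here $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ for $w\le1/4$, and $\zeta=0$ for $w\ge1/2$. The function $\tilde Q$ is c.m. in $s$. Errors will be measured by

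$$J(x)=\int v|\gamma|^2\,\frac{ds}s,\qquad v=\min(s^\beta,s^{-1/2})\min(1,s/t)\,q^* .$$

Monotonicity of $q$ gives $v\le CH$ and $\int v\,ds/s\le CH$.

**Lemma 4.** $\int_B(t+H)^{\varepsilon-1}J\,dx\le C_BW^{-\varepsilon}\log W$.

*Proof.* Since $\Lambda\ge cW$ for $s\ge\sqrt t/8$, we have $W\sum_{k=l}^{l+W}f_k\le C(H_l+H_{l+\lfloor W/2\rfloor})$ for $l\ge0$. Thus (i) gives

$$\int_{3B}\Big(\sum_{k=l}^{l+W}f_k\Big)^\varepsilon\le C_BW^{-\varepsilon}. \tag{3.3}$$

For $s\in I_k$ with $k<0$ or $k>W$, use $(t+H)^{\varepsilon-1}v\le Cv^\varepsilon$. By (ii) and (3.3), these intervals contribute geometric series with sum $O(W^{-\varepsilon})$.

For $0\le k\le W$ we have $H\ge c(W-k+1)v$ on $I_k$, and so

$$(t+H)^{\varepsilon-1}v\le C(W-k+1)^{\varepsilon-1}v^\varepsilon.$$

Hölder's inequality gives

$$\sum_{k=0}^W(W-k+1)^{\varepsilon-1}f_{k+i}^\varepsilon\le C\log W\,\Big(\sum_{k=0}^Wf_{k+i}\Big)^\varepsilon .$$

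Another application of (ii) and (3.3) proves the lemma. ∎

**Lemma 5.** *Let $G=\int\omega\tilde Qg\,ds$. For almost every $x$, $|G-\nabla H|^2\le CHJ$, and*

$$\int s^{m/2-1}\{(\xi\tilde Q)^\circ|g|^2-2\xi g\cdot\nabla\tilde Q\}\,ds\ge-CJ. \tag{3.4}$$

*Proof.* We suppress $x$. For $s\ge t$,

$$|\tilde Q-\Lambda Q|\le Cq^*/s,\qquad|\tilde Q_s-\Lambda Q_s|\le Cq^*/s^2. \tag{3.5}$$

To see the first bound, note that the range $w<t/s$ contributes at most $\int_s^\infty Q(y)\,dy/y\le2q/s$. On the remaining range the total weight is $\Lambda+O(1)$. The value of $Q$ there differs from $Q(s)$ by at most $|Q_s(s/2)|(ws+t/w)$, whose integral against $dw/w$ is $O(q^*/s)$. The second bound follows in the same way, with one more derivative.

For all $s$ we have $\tilde Q\le q(2t)/t$, so $|\tilde Q-\Lambda Q|\le Cq^*/t$ when $s<t$. Since $\nabla H=\int\omega\Lambda Qg\,ds$, we obtain $|G-\nabla H|\le C\int v|\gamma|\,ds/s$. The Schwarz inequality gives the first assertion.

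Next substitute $s'=(1-w)s+t/w$ in $\tilde Q$, and put

$$d=s'-s,\qquad D=ws+t/w=(d^2+4ts)^{1/2}.$$

Then $|dw/w|=ds'/D$. Integration by parts gives $\tilde Q(s)=\int L(s,s')q(s')\,ds'$, and hence

$$\nabla\tilde Q(s)=\int L\,Q(s')g(s')\,ds',\qquad L=\frac{2\zeta(w)(2t-d)}{D^3}-\frac{2w(1-w)\zeta'(w)}{D^2}. \tag{3.6}$$

The kernel $L$ vanishes unless $s'\ge s/2+2t$. We compare it with an antisymmetric kernel. Let

$$\Delta=\{s,s'\ge t,\ s/2\le s'\le2s\},\qquad D_0^2=d^2+t(\sqrt s+\sqrt{s'})^2,\qquad\bar s=\max(s,t).$$

If $w\ge1/4$ or $s'>2s$, then $D\ge s'/5$. On $\Delta$, $D$ and $D_0$ are comparable and $|D^2-D_0^2|\le Ct|d|$. Therefore

$$\Big|L+\frac{2d}{D_0^3}1_\Delta\Big|\le\frac{Ct}{D_0^3}1_\Delta+\frac C{s'^2}1_{\{s'\ge\bar s/2\}}. \tag{3.7}$$

The left side of (3.4) is

$$2\int(\varpi\tilde Q-\omega\tilde Q_s)|g|^2ds-2\iint\omega(s)L\,Q(s')\,g(s)\cdot g(s')\,ds\,ds'. \tag{3.8}$$

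The last term of (3.7) contributes $O(J)$ to (3.8). This follows from

$$|g(s)||g(s')|\le(s'/\bar s)^{1/2}|g(s)|^2+(\bar s/s')^{1/2}|g(s')|^2,$$

together with $Q(s')\le Cq(s'/2)/s'$ and the bound $\int_0^{2s'}\omega\bar s^{1/2}ds\le C\min(s'^{\beta+1/2},1)$, valid for $s'\ge t/2$.

On $\Delta$ put $h=\omega(s)s^{-2}q(\min(s,s')/2)$. Call a kernel on $\Delta$ *negligible* if it is bounded in absolute value by $Ch(1/s+ts/D_0^3)$. The factor $1/s+ts/D_0^3$ has bounded integral in either variable, so a negligible kernel integrated against $|g(s)|^2+|g(s')|^2$ gives $O(J)$. Define

$$P_1=(\varpi-\omega_s)Q,\qquad P_2=\varpi Q-\omega Q_s .$$

Both are nonnegative, the first by (3.2). On $\Delta$ they satisfy $P_i\le Ch$ and $|P_i(s)-P_i(s')|\le Ch|d|/s$.

By (3.7), the symmetrized kernel of the second term of (3.8) is, up to a negligible kernel,

$$2dD_0^{-3}\{\omega(s)Q(s')-\omega(s')Q(s)\}.$$

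Taylor's formula and $d^2/D_0^3=1/D_0+O(ts/D_0^3)$ reduce this, again up to a negligible kernel, to $2\{P_1(s)-P_2(s)\}/D_0$.

Consider first the part containing $P_2$. We have $\int1_\Delta D_0^{-1}ds'\le\Lambda(s)+C$, and replacing $P_2(s)$ by $P_2(s')$ is a negligible change. Since $2g(s)\cdot g(s')\le|g(s)|^2+|g(s')|^2$, this part contributes at least

$$-2\int_t^\infty\Lambda P_2|g|^2ds-CJ.$$

By (3.5), the first term of (3.8) is at least $2\int_t^\infty\Lambda P_2|g|^2ds-CJ$, so the leading terms cancel.

It remains to treat $P_1(s)/D_0$. On $[t,\infty)^2$, the kernel $1_\Delta P_1(s)/D_0$ differs negligibly from

$$\min\{P_1(s),P_1(s')\}\cdot\big(1-|\log_2(s/s')|\big)_+\cdot\frac1{\sqrt s+\sqrt{s'}}\cdot\frac1{\{(\sqrt s-\sqrt{s'})^2+t\}^{1/2}} .$$

Each factor is a nonnegative definite kernel. They are, in order, a Brownian covariance, a triangular kernel, a mixture of products of exponentials, and a mixture of Gaussian kernels. Their product is thus nonnegative definite and makes a nonnegative contribution. This proves (3.4). ∎

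We now apply Lemma 3 to

$$N=\psi^2(t+H)^{\varepsilon-1}\xi\tilde Q,\qquad\psi\in C_c^\infty(\Omega).$$

To check its hypotheses, note that $\zeta'^2\le C\zeta$, so $|L|\le C\zeta^{1/2}D^{-2}$. Then (3.6) and the Schwarz inequality give

$$|\nabla\tilde Q|^2\le C\tilde Q\int_{s/2+2t}^\infty D^{-3}Q(s')|g(s')|^2\,ds' .$$

Also $\int\omega(1+s)D^{-3}ds\le C_t(1+s')^{-3}$. Consequently

$$\int\omega(1+s)\frac{|\nabla\tilde Q|^2}{\tilde Q}\,ds\le C_tJ,\qquad\int\omega(1+s)\tilde Q\,ds\le C_tH,\qquad|\nabla H|^2\le C_tHJ .$$

Since $N^\circ\ge N/(1+s)$, Lemma 4 and (i) show that $\int sN\,d\mu$ and $I(N)$ are finite.

Put $U_t=(t+H)^{\varepsilon/2}$ and $Y_t=\frac\varepsilon2(t+H)^{\varepsilon/2-1}G$, and let $t\to0$. By Lemmas 4 and 5, $Y_t-\nabla U_t\to0$ in $L^2_{\rm loc}(\Omega)$. By (2.8) and (3.4),

$$\frac{2(1-\varepsilon)}\varepsilon\int\psi^2\,Y_t\cdot\nabla U_t\le\int U_t\,Y_t\cdot\nabla\psi^2+o(1). \tag{3.9}$$

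The functions $U_t$ are bounded in $L^2_{\rm loc}$ by (i), and hence in $W^{1,2}_{\rm loc}$ by (3.9). A subsequence converges, weakly in $W^{1,2}_{\rm loc}$ and strongly in $L^2_{\rm loc}$, to a function $U$. In the sense of distributions,

$$\nabla^2(U^2)+4(1/\varepsilon-1)|\nabla U|^2\le0\quad\text{on }\Omega .$$

Let $Z$ be the spherical mean of $U^2$. It is superharmonic and, by (i), not identically zero. It is therefore positive and, being radial, locally Lipschitz. Averaging the last inequality over spheres and using the Schwarz inequality gives

$$\nabla^2Z+(1/\varepsilon-1)|\nabla Z|^2/Z\le0.$$

Thus $Z^{1/\varepsilon}$ is positive and superharmonic, so $Z\ge c|x|^{-(p-2)\varepsilon}$ for $|x|\ge1$. But by (i) the mean of $Z$ over $A_i$ is $O(2^{-i(p-1)\varepsilon})$. This contradiction shows that (2.6) fails for the exponent (3.1).

For the converse we use the priors of [11, (3.5) and Section 4]. They have parameters $a<1$ and $K>1/2$, are proper, and give $\eta=1/\sigma$ a density proportional to $\eta^{-2K}$ on a half-line. Their Bayes estimators are minimax if

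$$0<\frac{p+2-2a}{m-1-2K+2a}\le\frac{2(p-2)}{m+2}.$$

The moment of $\eta$ of order $b$ is finite if $2K>b+1$. Taking $a$ near 1 and $2K$ near $b+1$, we can meet both requirements when $p(m-2-2b)>4(m-b)>0$. We have proved the following.

**Theorem 1.** *Let $p\ge3$ and $m\ge1$, and let the loss be (1.1).*

(a) *If the Bayes estimator of a proper prior $\pi$ is minimax, then $m\ge3$ and $\int\sigma^{-(m-2)/2}d\pi=\infty$.*

(b) *If $0\le b<(m-2)/2$ and $p>4(m-b)/(m-2-2b)$, some proper prior with $\int\sigma^{-b}d\pi<\infty$ has a minimax Bayes estimator.*

*In particular, for $p\ge13$ a proper Bayes minimax estimator exists if and only if $m\ge3$.*

## 4. Three dimensions

Let $p=3$ and $m\ge3$, and suppose that a proper Bayes minimax estimator exists. Every proper prior satisfies (2.6) with $\beta=m/2$. Take the limit of Lemma 2 for this $\beta$, with $t=1/4$ and $\rho<3$. For $1/(2m)<\alpha<1/m$ put

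$$\nu=s^{1/2}\chi q^\alpha,\qquad z=-2s^{3/2}\chi\,(q^\alpha)_s,\qquad z_1=-2s^{3/2}(\chi q^\alpha)_s,\qquad M=\int\nu\,\frac{ds}s .$$

Then $0\le z\le z_1\le C\nu(s/2)\le CM$, and

$$\nabla\nu=z\gamma,\qquad 2s\nu_s=\nu-z_1,\qquad \int z_1\,\frac{ds}s=M.$$

Because $\alpha m<1$, summation of (i) over the intervals $I_k$ gives

$$|A_i|^{-1}\int_{A_i}M^{\varepsilon/\alpha}\le C2^{-i\rho\varepsilon}. \tag{4.1}$$

For $\lambda>0$ we have $z/(\lambda+M)\le C_\lambda z^{\varepsilon/\alpha}$. Summation of (ii) therefore shows that $(\lambda+M)^{-1}\int z|\gamma|^2ds/s$ is locally integrable.

Let $Y$ be distributed as $(m-1)/(3\chi^2_{m+2})$, and define $\mathcal Kf(s)=Ef(sY)$. This operator preserves integrals against $ds/s$, and $s^{-m/2-1}\mathcal K\nu$ is c.m. Log-convexity of $\chi q^\alpha$ and the inequality $e^y\ge ey$ give

$$\mathcal K\nu\ge\frac e2\,z_1\,E\{Y^{1/2}(1-Y)\}\ge\frac e3\Big\{\frac{m-1}{3(m+1)}\Big\}^{1/2}z_1\ge\frac z3 . \tag{4.2}$$

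Here we used $EY^{3/2}=\frac13EY^{1/2}$ and $\Gamma(y+\frac12)\le y^{1/2}\Gamma(y)$.

Apply Lemma 3 to $N=\psi^2s^{-m/2-1}\mathcal K\nu/(\lambda+M)$, where $\psi\in C_c^\infty(\Omega)$. Its hypotheses follow from the local integrability just noted and from

$$|\mathcal K(z\gamma)|^2\le\mathcal Kz_1\cdot\mathcal K(z|\gamma|^2),\qquad|\nabla M|^2\le M\int z|\gamma|^2\,\frac{ds}s. \tag{4.3}$$

Write

$$h=\log(\lambda+M),\qquad V=2\nabla\psi/\psi,\qquad G=(\lambda+M)^{-1}\int\gamma\,\mathcal K\nu\,\frac{ds}s .$$

Then (2.8) becomes $\int\psi^2\{R/(\lambda+M)+2G\cdot(\nabla h-V)\}\le0$, where

$$R=\int\big[\{(m+1)\mathcal K\nu+\mathcal Kz_1\}|\gamma|^2-2\gamma\cdot\mathcal K(z\gamma)\big]\frac{ds}s .$$

By (4.3), $R\ge\int\{(m+1)\mathcal K\nu-z\}|\gamma|^2ds/s$. The functions $\mathcal K\nu-z/3$ and $z$ are nonnegative by (4.2), and each has integral at most $M$. The Schwarz inequality gives

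$$\frac R{\lambda+M}\ge(m+1)\big|G-\tfrac13\nabla h\big|^2+\frac{m-2}3|\nabla h|^2 .$$

Minimizing over $G$, we obtain

$$\int\psi^2\{(m^2+m-3)|\nabla h|^2-2(m-2)\nabla h\cdot V-3|V|^2\}\le0. \tag{4.4}$$

Thus $\nabla h$ is bounded in $L^2_{\rm loc}$ as $\lambda\to0$. Since $M>0$ on a set of positive measure, Poincaré's inequality shows that $\log M\in W^{1,2}_{\rm loc}(\Omega)$, and (4.4) holds with $h=\log M$.

Let $y_0\pm y_1$, with $y_1>0$, be the roots of $(m^2+m-3)y^2-2(m-2)y-3$. This polynomial is negative at 0 and equals $(21m-27)/m^2>0$ at $3/m$. Hence $y_0+y_1<3/m$. Inequality (4.4) reads

$$\int\psi^2|\nabla h-y_0V|^2\le4y_1^2\int|\nabla\psi|^2 .$$

Take $\psi=|x|^{-1/2}$ for $1\le|x|\le r$, cut off over intervals of fixed length in $\log|x|$. The right side is then at most $4\pi y_1^2\log r+C$. By the Schwarz inequality, the spherical mean $\bar h$ satisfies

$$\{\bar h(r)-\bar h(1)+y_0\log r\}^2\le(y_1^2\log r+C)\log r .$$

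Thus $\bar h(r)\ge-(y_0+y_1)\log r-C$. Comparison with (4.1), through Jensen's inequality, gives $\rho\alpha\le y_0+y_1$. This is false when $\rho$ is near 3 and $\alpha$ is near $1/m$. Since Theorem 1 covers $m\le2$, we have the following.

**Theorem 2.** *For $p=3$ and every $m\ge1$, no proper Bayes estimator is minimax under the loss (1.1).*

## 5. Remarks

Section 3 also applies to the ordinary posterior mean $E(\theta\mid X,s)$ under a proper prior. For that estimator one replaces $\tau^{-\ell/2}$ by $\tau^{1-\ell/2}$ in the definition of $q$. The formula $\nabla q=gQ$, complete monotonicity and (2.1) are unchanged. The pointwise bounds on $q$ and $\nabla q$, which were needed only for bounded $s$, also remain valid.

For $2\le m\le6$ we then have $\int q\,dx\le Cs^{-(m-2)/2}$, which implies (2.6) with the exponent (3.1). So for these $m$, and any $p\ge3$, no posterior mean under a proper prior has risk everywhere at most that of $X$. If $m\ge7$ and $p\ge21$ such a posterior mean does exist: take $b=2$ in Theorem 1(b) and use the prior proportional to $\sigma^{-2}\pi$.

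Theorems 1 and 2 show that the condition $m(p-4)>2p$ of [11] is necessary, among all proper priors, when $m\le2$, $p=3$ or $p\ge13$. They do not decide the remaining cases. These are $p=4$ with $m\ge3$, and the twenty pairs with $5\le p\le12$ and $3\le m\le2p/(p-4)$.
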